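# The Fisher residual of overparameterized likelihood models: sharp lower bounds and decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of a negative log-likelihood and the empirical Fisher matrix have the same mean. Nakada and Imaizumi built a double descent theory on the assumption that their difference, the Fisher residual, stays negligible when the dimension $p$ is proportional to the sample size $n$. We ask how small this residual can be in any model at all. On average over the parameter, its mean squared Frobenius norm is at least $(\operatorname{tr}F)^2/n$, plus a multiple of the fluctuation of the Hessian, minus a localization term. All three constants are optimal, and no concavity, index structure or nondegeneracy is needed. When $\operatorname{tr}F\asymp p$, the residual persists on every ball of fixed radius, however small. If the scores are log-concave near the truth, the two matrices decouple under mild regularity: their linear combinations have the same spectra as if the empirical Fisher matrix were an independent Wishart matrix. We derive the resulting variance formula. We also show that a log-concave score, a small Fisher residual and a small Taylor residual cannot occur together.

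## 1. Introduction

Let $z_1,\dots,z_n$ be independent draws from a density $f_{\theta^*}$ with $\theta^*\in\mathbb R^p$. The Fisher information $F$ has two unbiased estimates, the Hessian and the empirical Fisher matrix:
$$
\hat H=-\frac1n\sum_{i=1}^n\nabla^2\log f_{\theta^*}(z_i),\qquad 
\hat F=\frac1n\sum_{i=1}^n\nabla\log f_{\theta^*}(z_i)\,\nabla\log f_{\theta^*}(z_i)^\top .
$$
We determine how close they can be when $p/n\to\gamma\in(0,\infty)$ and the model is ours to choose.

The agreement of these matrices underlies a classical optimization method [2], White's specification test [16], and many methods in deep learning [9]. Nakada and Imaizumi [11] proposed using it to carry random matrix theory beyond linear-in-feature models. The variance of the ridge-penalized maximum likelihood estimator involves $(\hat H+\tau I)^{-1}$, whose spectrum is unknown in general. The matrix $\hat F$, however, obeys a Marchenko–Pastur law whenever the score is log-concave [12]. They therefore assume a log-concave score, a small *Fisher residual* $\hat F-\hat H$, and a small third derivative. They then look for architectures with these properties.

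Kunstner, Balles and Hennig [9] show through examples that $\hat F$ can approximate $\hat H$ poorly. Thomas et al. [15] study the discrepancy caused by misspecification. These works leave open whether a suitably designed, correctly specified model has a small residual. No pointwise obstruction exists, since the residual is exactly zero for densities linear in $\theta$ and for logistic regression at the origin.

The closest analytic result concerns the second-order Fisher information of Lions and Toscani [10]. For densities on the line, Bobkov [4] proved $\int f''^2/f\ge\frac13(\int f'^2/f)^2$. Applied to each coordinate of a location family with $F=I$, this gives a bound of order $p$. Our question requires order $p^2$, for arbitrary families, on bounded parameter sets. To our knowledge no such bound was known.

### 1.1. Result Overview

Throughout, $c_*=6-4\sqrt2\approx0.343$.

**Theorem (informal statement of Theorem 1 and Corollary 1).** *Consider any smooth model with $F_\theta=I$ on a ball of radius $r$. On average over $\theta$ in the ball,*
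$$
\frac1p\mathbb E\|\hat F-\hat H\|^2\ \ge\ \gamma\Big(1-\frac{c_*}{r^2}\Big)+(1-c_*)\,\frac1p\mathbb E\|\hat H-F\|^2-o(1).
$$
*For every fixed $r>0$, the supremum of the left side over the ball stays bounded away from zero.*

The Gaussian location model has residual $\gamma+o(1)$, so on large balls no model does better. Moreover, fluctuations of the Hessian, which produce the peak in linear regression, only raise the bound.

Our second contribution describes what happens instead when scores are log-concave near $\theta^*$.

- The spectrum of $\hat F-\hat H$ is a free convolution, and its upper edge is at least $\gamma+2\sqrt\gamma$ (Theorem 3 and Corollary 2).
- For concave log-likelihoods, the linearized variance depends on the spectrum of $\hat H$ alone. If the third derivative is also small, it equals $\gamma/(1+\tau)^2$ and has no peak (Theorem 4).
- The three assumptions of [11] are incompatible even if log-concavity and the small residual are imposed at $\theta^*$ only (Proposition 1).

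### 1.2. Technical Point

For one observation, the residual is $\nabla^2f/f$. If it is small, then $\theta\mapsto f_\theta(z)$ is nearly affine, and a steep affine function cannot stay positive. We quantify this by integrating by parts against a prior, as in the van Trees inequality [6]. The individual integration formulas are standard [1], as is the strategy of combining such formulas into squares [7]. Our contribution is a combination that gives optimal constants independent of the dimension.

Decoupling has a different cause. Quadratic forms $J^\top MJ$ of a log-concave score $J$ are nearly deterministic. If this holds at all nearby parameters, then the gradient $-2HMJ$ must be small. Each observation's Hessian therefore nearly annihilates its own score, which permits a Lindeberg replacement [5].

### 1.3. Notation

We write $|v|$ for the Euclidean norm and $|v|_F^2=v^\top Fv$. For matrices, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ are the Frobenius, operator and nuclear norms. $B(\theta,r)$ is a closed ball. $\mathsf N$ is the standard Gaussian measure and $\varphi$ is its density on the line. $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law with mean one, and $\boxplus$ is free additive convolution. Constants $C,c>0$ never depend on $n$ or $p$.

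## 2. Problem Setting and Basic Decomposition

### 2.1. Problem Setting

Let $\{f_\theta\}$ be densities indexed by an open set $\Theta\subset\mathbb R^p$. For one observation, define
$$
J_\theta=\nabla\log f_\theta,\qquad H_\theta=-\nabla^2\log f_\theta,\qquad w_\theta=\frac{\nabla^2f_\theta}{f_\theta}=J_\theta J_\theta^\top-H_\theta,\qquad F_\theta=\mathbb E_\theta J_\theta J_\theta^\top .
$$
We drop the subscript when the parameter is clear. If $\mathbb E_\theta w=0$, independence gives
$$
n\,\mathbb E_\theta\|\hat F-\hat H\|^2=\mathbb E_\theta\|w\|^2,\qquad n\,\mathbb E_\theta\|\hat H-F\|^2\le\mathbb E_\theta\|H\|^2. \tag{1}
$$
Following [11], set $\nu_p^2(\theta)=\|\mathbb E_\theta w^2\|_{op}$ and $\kappa_p(\theta)=\operatorname{ess\,sup}_z\|w\|_{op}$. Assumption 2 of [11] requires both to be $o(p/\log p)$ at $\theta^*$.

Given a prior $\pi$, the symbol $\overline{\mathbb E}$ denotes expectation under $\theta\sim\pi$ and $z\sim f_\theta$.

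### 2.2. Decomposition of the Residual

We first fix $z$ and regard the likelihood as a function $g$ of the parameter. Let $\pi\ge0$ be $C^2$ with compact support, and write $\pi=e^{-U}$ where it is positive. Let $g>0$ be $C^3$ near the support, and define $J,H,w$ from $g$ as above. Put
$$
d\mu=g\pi\,d\theta,\qquad a=|J|^2,\qquad \xi=\frac{\operatorname{div}(\pi\nabla g)}{\pi g},
$$
$$
A=\int a^2d\mu,\quad D=\int\|w\|^2d\mu,\quad Q=\int\|H\|^2d\mu,\quad R=\int J^\top\nabla^2U\,J\,d\mu .
$$

**Lemma 1.** *We have $\int\xi\,d\mu=0$, $A\le3D+2R$, and*
$$
D+c_*R=\int\big(a-(2-\sqrt2)\,\xi\big)^2d\mu+(1-c_*)\,Q. \tag{2}
$$

*Proof.* Nonnegativity of $\pi$ implies $|\nabla\pi|^2\le2\pi\sup\|\nabla^2\pi\|_{op}$, so all the integrals converge. Let $P=\int J^\top HJ\,d\mu$. Then $D=A-2P+Q$.

The vector fields $\pi gJ$, $\pi g\,aJ$ and $\pi g(\xi J+HJ)$ are $C^1$ with compact support. They vanish on $\{\pi=0\}$, so their divergences vanish almost everywhere on that set. Elsewhere, their divergences are $\pi g$ times
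$$
\xi,\qquad a\xi-2J^\top HJ,\qquad \xi^2-\|H\|^2-J^\top(H+\nabla^2U)J,
$$
respectively. Hence $\int\xi\,d\mu=0$, $\int a\xi\,d\mu=2P$ and $\int\xi^2d\mu=Q+P+R$. For real $\alpha$, it follows that
$$
\int(a-\alpha\xi)^2d\mu=A-(4\alpha-\alpha^2)P+\alpha^2(Q+R).
$$
The choice $\alpha=2-\sqrt2$ has $4\alpha-\alpha^2=2$ and $\alpha^2=c_*$, which gives (2). The choice $\alpha=1$ gives $3P\le A+Q+R$, and so $3D\ge A+Q-2R$. ∎

## 3. Assumption and Main Result

### 3.1. Assumption

The lower bounds use only the first assumption.

**Assumption 1 (Basic).** The map $\theta\mapsto f_\theta(z)$ is positive and $C^3$, and $\operatorname{tr}F_\theta$ is locally bounded. Moreover, $\mathbb E_\theta J_\theta=0$ and $\mathbb E_\theta H_\theta=F_\theta$.

The other two concern a sequence of models with $B(\theta^*,\rho)\subset\Theta$ for a fixed $\rho>0$. Unmarked expectations are taken at $\theta^*$.

**Assumption 2 (Log-concave scores).**

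1. For each $\theta\in B(\theta^*,\rho)$, the law of $J_\theta$ under $f_\theta$ is log-concave, and $F_\theta\preceq\overline\lambda I$ for a constant $\overline\lambda$.
2. $\|\mathbb EH^2\|_{op}=O(p)$.
3. $\displaystyle\lim_{t\downarrow0}\limsup_{p\to\infty}\sup_{|u|=t}\frac{\mathbb E|J_{\theta^*+u}-J+Hu|}{t\sqrt p}=0$.

Condition 1 is the log-concavity condition of [11], imposed on a neighborhood. Given Condition 1, Condition 2 is equivalent to $\nu_p^2=O(p)$. Condition 3 asks for differentiability on the scale $\sqrt p$ of the score. In a single-index model with Gaussian covariates and bounded third derivative, its numerator is $O(t^2\sqrt p)$.

**Assumption 3 (Small Taylor residual).** With $\beta_j=\sup_{z,\,\theta\in\Theta}\|\partial_{\theta_j}H_\theta\|_{op}$, we have $\sum_j\beta_j^2\to0$.

This is the first half of Assumption 3 in [11].

### 3.2. Main Statement

#### 3.2.1. Arbitrary Models

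**Theorem 1 (Residual Inequality).** *Suppose Assumption 1 holds. For every $C^2$ prior $\pi=e^{-U}$ with compact support in $\Theta$,*
$$
\overline{\mathbb E}\|w\|^2\ \ge\ \big(\overline{\mathbb E}\operatorname{tr}F\big)^2+(1-c_*)\,\overline{\mathbb E}\|H\|^2-c_*\,\overline{\mathbb E}\operatorname{tr}(F\nabla^2U). \tag{3}
$$
*None of the three coefficients can be improved uniformly over models and dimensions.*

For example, take $\pi\propto(r^2-|\theta-\theta^*|^2)_+^m$ with $m\ge3$. A beta integral gives $\int\Delta U\,d\pi=mp(p+2m)/((m-1)r^2)$. With $m\asymp\sqrt p$, (1) and (3) yield the display in Section 1.1.

Inequality (3) becomes empty for concentrated priors. To cover every scale, define
$$
I_k(g)=\int\frac{\|\nabla^kg\|^2}{g}\,d\mathsf N,\qquad k=0,1,2.
$$
Call $g$ *admissible* if it is positive and $C^3$ on some $\mathbb R^p$, with $I_0=1$ and $I_1<\infty$. Let $\Psi$ be the largest convex function on $[0,\infty)$ such that $\Psi(I_1(g))\le I_2(g)$ for all admissible $g$. Testing with exponentials shows that $0\le\Psi(S)\le S^2$. Thus $\Psi$ is continuous and nondecreasing.

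**Theorem 2 (All Scales).** *Suppose Assumption 1 holds with $\Theta=\mathbb R^p$. Let $\pi=\mathcal N(\theta^*,\sigma^2I)$ and $S=\sigma^2\,\overline{\mathbb E}\operatorname{tr}F<\infty$. Then*
$$
\sigma^4\,\overline{\mathbb E}\|w\|^2\ge\Psi(S).
$$
*The function $\Psi$ is positive on $(0,\infty)$ and satisfies*
$$
0\le\Psi(S)-(S^2-c_*S)\le0.15,\qquad \lim_{S\downarrow0}S\log\Psi(S)=-\tfrac12 .
$$
*Statistical models attain both the large-$S$ expansion and the small-$S$ exponent in the limit.*

**Corollary 1 (Balls of Fixed Radius).** *Suppose Assumption 1 holds. Suppose also that $\underline\lambda p\le\operatorname{tr}F_\theta\le\overline\lambda p$ on $B=B(\theta^*,r)\subset\Theta$, for fixed positive $r,\underline\lambda,\overline\lambda$. Then*
$$
\liminf_{p\to\infty}\ \sup_{\theta\in B}\frac{\nu_p^2(\theta)}p\ \ge\ \liminf_{p\to\infty}\ \sup_{\theta\in B}\frac{\mathbb E_\theta\|w\|^2}{p^2}\ \ge\ \frac{\Psi(\underline\lambda r^2)}{r^4}>0 .
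$$

#### 3.2.2. Models with Log-Concave Scores

From here on, $p/n\to\gamma\in(0,\infty)$. Let $\tilde J_1,\dots,\tilde J_n$ be independent $\mathcal N(0,F)$ vectors, independent of the data. Put $\tilde F=n^{-1}\sum_i\tilde J_i\tilde J_i^\top$.

**Theorem 3 (Decoupling).** *Suppose Assumptions 1 and 2 hold. For every $\alpha\in\mathbb R$, every $\zeta$ with $\operatorname{Im}\zeta>0$, and all deterministic symmetric matrices $L_p$,*
$$
\frac1p\,\mathbb E\Big|\operatorname{tr}(\hat F+\alpha\hat H+L_p-\zeta)^{-1}-\operatorname{tr}(\tilde F+\alpha\hat H+L_p-\zeta)^{-1}\Big|\to0 .
$$

**Corollary 2 (Spectrum of the Residual).** *Suppose in addition that $F=I$ and that the spectral measure of $\hat H$ converges weakly in probability to a nonrandom law $\mu_H$. Then the spectral measure of $\hat F-\hat H$ converges in the same sense to $\mathrm{MP}_\gamma\boxplus\check\mu_H$, where $\check\mu_H$ is the reflection of $\mu_H$. Moreover,*
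$$
\lambda_{\max}(\hat F-\hat H)\ge\gamma+2\sqrt\gamma-o_{\mathbb P}(1).
$$
*The Gaussian location model attains equality.*

We next consider the variance term of the penalized estimator without its Taylor residual. Fix $\tau>0$ and write
$$
G=(\hat H+\tau I)^{-1},\qquad V=G\cdot\frac1n\sum_{i=1}^nJ_i .
$$

**Theorem 4 (Asymptotic Variance).** *Suppose Assumptions 1 and 2 hold and $H\succeq0$ almost surely.*

*(a) We have $\mathbb E|V|_F^2=n^{-1}\mathbb E\operatorname{tr}(FGFG)+o(1)$. In the setting of Corollary 2, the limit is $\gamma\int(\lambda+\tau)^{-2}d\mu_H(\lambda)$.*

*(b) If Assumption 3 also holds, then $\mathbb E\|\hat H-F\|_1=o(p)$ and*
$$
\mathbb E|V|_F^2=\frac1n\operatorname{tr}\big(F^2(F+\tau I)^{-2}\big)+o(1)\le\gamma+o(1).
$$

Under Assumption 3, the Taylor residual of [11] has norm at most $|\hat\theta-\theta^*|^2(\sum_j\beta_j^2)^{1/2}$. This vanishes on a bounded convex parameter space. Part (b) then describes their full variance term.

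Finally, we impose the conditions on the score and the residual at $\theta^*$ only, as [11] does.

**Proposition 1 (Incompatibility).** *Suppose Assumptions 1 and 3 hold, with $B(\theta^*,\rho)\subset\Theta$ for a fixed $\rho>0$. Suppose the score at $\theta^*$ is log-concave and $\underline\lambda I\preceq F\preceq\overline\lambda I$, with fixed $\underline\lambda>0$. Then $\nu_p^2(\theta^*)$ and $\kappa_p(\theta^*)$ cannot both be $o(p)$.*

Thus no such sequence of models satisfies Assumptions 1–3 of [11].

### 3.3. Proof Outline

Theorem 1 follows by integrating (2) over $z$. For the small-scale part of Theorem 2, we show that a function with $I_2\le\delta$ is nearly affine up to distance $\sqrt{2\log(1/\delta)}$ in the direction of its mean gradient. Positivity then bounds its slope (Appendix A).

Theorems 3 and 4(a) rest on the estimate $|HMJ|=o_{\mathbb P}(p^{3/2})$, which allows $H_i$ to be deleted from a resolvent acting on $J_i$ (Appendix B). The remaining results come from averaging the identity $\int f_\theta=1$ over a small Gaussian prior (Appendix C).

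## 4. Fisher Residuals of Specific Models

### 4.1. Extremal Models

**Gaussian location.** Here $H=F=I$ and $\mathbb E\|w\|^2=p^2+p$. Dilating the prior removes the last term of (3). Letting $p\to\infty$ shows that the first coefficient is optimal.

**Hyperbolic noise.** Consider the location family on $\mathbb R$ with density proportional to $(\cosh y)^{-\sqrt2}$. Lemma 1 holds with $\pi\equiv1$, because the boundary terms vanish. We have $a=2\tanh^2y$, $H=\sqrt2\operatorname{sech}^2y$ and $\xi=a-H$. Hence $a-(2-\sqrt2)\xi$ is constant, and
$$
\mathbb E\|w\|^2=(\operatorname{tr}F)^2+(1-c_*)\,\mathbb E\|H\|^2 .
$$
The second coefficient of (3) is therefore optimal. Equality persists in linear regression with this noise and covariates of constant norm.

**Random directions.** Let $\eta=\sqrt2-1$ and $m\in\mathbb R$. With respect to $\mathsf N$, take the density
$$
f_\theta(x)=\exp\big(m\,\theta^\top x-\tfrac\eta2(\theta^\top x)^2-\ell(|\theta|^2)\big),\qquad \ell(q)=\frac{m^2q}{2(1+\eta q)}-\frac12\log(1+\eta q).
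$$
Use the prior $\mathcal N(0,I/p)$ and put $j=m-\eta\,\theta^\top x$. Then $|J-jx|=O(1)$ and $\|H-\eta xx^\top\|=O(\sqrt p)$ in every $L^q$.

As $p\to\infty$, we have $|x|^2/p\to1$, and $j$ tends in law to $\mathcal N(m/(1+\eta),v)$ with $v=\eta^2/(1+\eta)$. All moments converge. For this limiting $j$, we get $S\to S_0=\mathbb Ej^2$ and
$$
\sigma^4\,\overline{\mathbb E}\|w\|^2\to\mathbb E(j^2-\eta)^2=S_0^2+(4v-2\eta)S_0+\eta^2-2v^2 .
$$
Here $4v-2\eta=-c_*$ and $\eta^2-2v^2<0.15$. Every $S_0\ge v$ arises from some $m$.

**Clipped linear classification.** Fix $\varepsilon\in(0,1)$. Let $\psi$ be smooth with bounded derivatives, with $|\psi|\le1-\varepsilon/2$ and $\psi(t)=t$ for $|t|\le1-\varepsilon$. Let $x$ be uniform on the sphere of radius $\sqrt p$, and let $\mathbb P(y=\pm1\mid x)=(1\pm\psi(\theta^\top x))/2$.

Under the prior $\mathcal N(0,r^2I/p)$, the index $t=\theta^\top x$ is $\mathcal N(0,r^2)$. As $r\downarrow0$,
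$$
S=r^2\,\mathbb E\frac{\psi'(t)^2}{1-\psi(t)^2}\sim r^2,\qquad 
\sigma^4\,\overline{\mathbb E}\|w\|^2=r^4\,\mathbb E\frac{\psi''(t)^2}{1-\psi(t)^2}\le C_\varepsilon r^4e^{-(1-\varepsilon)^2/(2r^2)} .
$$

### 4.2. Deep and Parallel Neural Networks

A softmax classifier with $C^3$ activations and bounded inputs satisfies Assumption 1, whatever its architecture. Its Fisher matrix may be singular. For any Gaussian prior with $0<S<\infty$, Theorem 2 gives
$$
\overline{\mathbb E}\|\hat F-\hat H\|^2\ge\Big(1-\frac{c_*}S\Big)\frac{(\overline{\mathbb E}\operatorname{tr}F)^2}{n}.
$$
When $S\ge1$, a small relative error therefore requires $n$ to be much larger than the effective dimension $(\overline{\mathbb E}\operatorname{tr}F)^2/\overline{\mathbb E}\|F\|^2$.

The parallel networks of [11] average $M\gg p^{3/4}$ branches with bounded derivatives. Each partial derivative of the output is $O(1/M)$, so $\operatorname{tr}F=O(p/M^2)\to0$. Their residual is small in a scaling where their information is small too.

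### 4.3. Spatial Median Regression

Fix $k\ge3$. Let $y=X\theta+\epsilon$, where $X$ is a $k\times p$ standard Gaussian matrix and the independent noise $\epsilon$ has density proportional to $e^{-|\epsilon|}$. With $\omega=\epsilon/|\epsilon|$,
$$
J=X^\top\omega\sim\mathcal N(0,I),\qquad H=\frac{X^\top(I-\omega\omega^\top)X}{|\epsilon|}.
$$
The score is exactly Gaussian at every parameter. We have $\mathbb EH=I$, since $\mathbb E|\epsilon|^{-1}=1/(k-1)$. Assumption 2 follows from rotation invariance, $\mathbb E|\epsilon|^{-2}<\infty$, and
$$
|J_{\theta^*+u}-J+Hu|\le C\|X\|_{op}|Xu|^2/|\epsilon|^2 .
$$
The kink at $\epsilon=0$ is harmless. From Assumption 1, Appendix B uses only the two mean identities and absolute continuity along segments.

In this model $\hat F$ loses rank at $p=n$, while $\hat H$ loses rank at $p=(k-1)n$. The law of the score thus does not determine where the Hessian becomes singular.

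## 5. Discussion

The averaging over $\theta$ in Theorems 1 and 2 cannot be removed, as logistic regression at the origin shows. These theorems are mean-square statements. Corollary 2 gives a statement in probability under further assumptions.

Theorem 3 covers linear combinations of $\hat F$ and $\hat H$. We do not claim asymptotic freeness for all noncommutative polynomials. Theorem 4(a) concerns the linearized estimator, and without Assumption 3 it need not give the risk of the estimator itself.

## 6. Conclusion and Future Research

When $\operatorname{tr}F\asymp p\asymp n$, no smooth model allows the empirical Fisher matrix to replace the Hessian in mean square throughout a fixed ball. A general theory of double descent must therefore analyze the Hessian directly. The exact value of $\Psi$ at intermediate scales remains open, as does the question of whether functions of one variable attain it.

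## Appendix A. Proof of the Lower Bounds

### A.1. Proof of Theorem 1

Apply Lemma 1 to $g(\theta)=f_\theta(z)$. Put $m_z=\int g\,d\pi$ and $s_z=\int ag\,d\pi$. Since $\int\xi\,d\mu=0$, the Cauchy–Schwarz inequality gives
$$
D_z+c_*R_z\ge s_z^2/m_z+(1-c_*)Q_z. \tag{4}
$$
The term $R_z$ is integrable in $z$, because $\pi\nabla^2U$ is bounded and $\operatorname{tr}F_\theta$ is locally bounded. Since $\int m_z\,dz=1$, we have $\int s_z^2/m_z\,dz\ge(\int s_z\,dz)^2$. Integrating (4) proves (3).

To pass to Gaussian weights, put $y=|x|^2/2$ and $\pi_m=(1-y/m)_+^m$ for $m\ge3$. Then $\pi_m\uparrow e^{-y}$ and $\pi_m\nabla^2U_m\to e^{-y}I$. Also,
$$
\|\pi_m\nabla^2U_m\|_{op}\le2(1-y/m)_+^{m-2}\le2e^{2-y}.
$$
By monotone and dominated convergence, every admissible $g$ satisfies
$$
I_2\ge I_1^2-c_*I_1,\qquad \int\frac{|\nabla g|^4}{g^3}\,d\mathsf N\le3I_2+2I_1. \tag{5}
$$

Section 4.1 shows that the first two coefficients in (3) are optimal. Suppose the last could be lowered to some $c<c_*$. The same limit would give $\sigma^4\overline{\mathbb E}\|w\|^2\ge S^2-cS$ for Gaussian priors. The random-direction model contradicts this for large $S_0$. ∎

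### A.2. Nearly Affine Functions

**Lemma 2.** *As $\delta\downarrow0$, uniformly over admissible $g$ with $I_2\le\delta$,*
$$
I_1\le\frac{1+o(1)}{2\log(1/\delta)} .
$$

*Proof.* **Step (i): affine approximation.** By (5), $I_1\le1+\sqrt{I_2}\le2$. Let $b=\int\nabla g\,d\mathsf N$, so that $|b|\le\sqrt2$.

Pisier's inequality [13] implies
$$
\int\Big|\Phi-\int\Phi\,d\mathsf N\Big|\,d\mathsf N\le2\int\|\nabla\Phi\|\,d\mathsf N
$$
for integrable $C^1$ maps $\Phi$ into a Euclidean space. Apply it to $\nabla g$ and then to $g-b^\top x$. Since $\int\|\nabla^2g\|\,d\mathsf N\le\sqrt\delta$, we obtain
$$
\int|\nabla g-b|\,d\mathsf N+\int|g-1-b^\top x|\,d\mathsf N\le C\sqrt\delta. \tag{6}
$$

**Step (ii): the slope.** Assume $b\ne0$, since otherwise the bound of this step is trivial. Let $h(t)$ be the conditional Gaussian mean of $g$ given $b^\top x/|b|=t$. The functions $g$, $\nabla g$ and $\nabla^2g$ are integrable, so $h$ has a nonnegative $C^1$ version with locally absolutely continuous derivative. The conditional Cauchy–Schwarz inequality gives $\int(h''^2/h)\varphi\le\delta$.

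By (6), some $t_0\in[0,1]$ satisfies
$$
\big|h(t_0)-1-|b|t_0\big|+\big|h'(t_0)-|b|\big|\le C\sqrt\delta .
$$
Define $T$ by $\varphi(T)=T^5\delta$, so that $T^2\sim2\log(1/\delta)$. Let $M=\max_{[-T,1]}h$. For $t\in[-T,1]$, Taylor's formula at $t_0$ and the Cauchy–Schwarz inequality give
$$
\big|h(t)-1-|b|t\big|\le CT\sqrt\delta+(T+1)^{3/2}\sqrt{\frac{M\delta}{\varphi(T)}}\le\frac{C(1+\sqrt M)}T .
$$
It follows first that $M\le C$. Then $0\le h(-T)\le1-|b|T+C/T$, and so
$$
|b|^2\le\frac{1+o(1)}{2\log(1/\delta)}.
$$

**Step (iii): the exceptional set.** Fix $\eta\in(0,1/2)$ and let
$$
E=\{|g-1|>\eta\}\cup\{|\nabla g-b|>\delta^{1/4}\}.
$$
By (6),
$$
\mathsf N(E)\le2e^{-\eta^2/(8|b|^2)}+C_\eta\delta^{1/4},\qquad \int_Eg\,d\mathsf N\le\sqrt{3\,\mathsf N(E)}+C\sqrt\delta .
$$
By Step (ii), both are bounded by a positive power of $\delta$ when $\delta$ is small. The second inequality in (5) now yields
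$$
I_1\le\frac{(|b|+\delta^{1/4})^2}{1-\eta}+\Big(7\int_Eg\,d\mathsf N\Big)^{1/2}.
$$
Let $\delta\downarrow0$ and then $\eta\downarrow0$. ∎

### A.3. Proof of Theorem 2

For almost every $z$, the function $x\mapsto f_{\theta^*+\sigma x}(z)/m_z$ is admissible. Jensen's inequality for the probability measure $m_z\,dz$ gives $\sigma^4\overline{\mathbb E}\|w\|^2\ge\Psi(S)$.

The bound $\Psi(S)\ge S^2-c_*S$ follows from (5). For $S\ge v$, the matching upper bound follows from the random-direction model and continuity of $\Psi$. For $S<v$ it follows from $\Psi(S)\le S^2$.

Fix $\varepsilon>0$ and put $s_\delta=(1+\varepsilon)/(2\log(1/\delta))$. For small $\delta$, every admissible $g$ satisfies
$$
I_1\le s_\delta+2I_2/\delta .
$$
If $I_2\le\delta$, this is Lemma 2. Otherwise it follows from $I_1\le1+\sqrt{I_2}$. Hence the affine function $\delta(S-s_\delta)/2$ lies below $\Psi$. For small $S$, the choice $\delta=e^{-(1+2\varepsilon)/(2S)}$ gives
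$$
\Psi(S)\ge\frac{\varepsilon S}{2(1+2\varepsilon)}\,e^{-(1+2\varepsilon)/(2S)} .
$$
By monotonicity, $\Psi$ is positive on $(0,\infty)$. The clipped linear model gives the matching upper bound on the exponent. ∎

### A.4. Proof of Corollary 1

The first inequality holds because $\mathbb E_\theta\|w\|^2\le p\,\nu_p^2(\theta)$. For the second, let $D^*=\sup_B\mathbb E_\theta\|w\|^2$. Fix $r_2<r_1<r$ and put $\sigma^2=r_2^2/p$.

Let $S\mapsto\alpha S-\beta$ be a supporting line of $\Psi$ at $\underline\lambda r_2^2$. Then $\alpha,\beta\ge0$, and by homogeneity $I_2\ge\alpha I_1-\beta I_0$. This extends to nonnegative, compactly supported $C^3$ functions: add a constant and let it tend to zero.

Take $\chi(\theta)=\chi_0(|\theta-\theta^*|^2)^4$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$. Choose it so that $\chi=1$ on $B(\theta^*,r_1)$ and $\chi=0$ outside $B$. Then $|\nabla\chi|^2\le C\chi$ and $\|\nabla^2\chi\|^2\le Cp\chi$. Moreover,
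$$
\frac{\nabla^2(\chi f)}{\sqrt{\chi f}}=\sqrt f\Big(\sqrt\chi\,w+\frac{\nabla\chi\,J^\top+J\,\nabla\chi^\top+\nabla^2\chi}{\sqrt\chi}\Big).
$$
Under $\mathcal N(\theta^*,\sigma^2I)$, the second term is supported on a set of mass at most $e^{-cp}$.

Apply the inequality to $x\mapsto\chi(\theta^*+\sigma x)f_{\theta^*+\sigma x}(z)$ and integrate over $z$. The three integrals satisfy
$$
\int I_2\,dz\le\sigma^4\big(\sqrt{D^*}+o(1)\big)^2,\qquad \int I_1\,dz\ge\underline\lambda r_2^2-o(1),\qquad \int I_0\,dz\le1 .
$$
Hence $\liminf r_2^4D^*/p^2\ge\Psi(\underline\lambda r_2^2)$. Let $r_2\uparrow r$. ∎

## Appendix B. Proof of Decoupling

We use two facts about a centered log-concave vector $J$ with covariance at most $\overline\lambda I$.

First, its Poincaré constant is at most $C\overline\lambda\log p$ [8]. The logarithm is removed in [3], but we do not need this. Consequently,
$$
\operatorname{Var}(J^\top MJ)\le C\|M\|_{op}^2\,p\log p. \tag{7}
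$$
Second, by Borell's lemma, the $L^q$ norm of any seminorm of $J$ is at most $C_q$ times its $L^2$ norm.

Note also that Assumption 2 gives $\mathbb E\|H\|^2=O(p^2)$.

**Lemma 3.** *Under Assumptions 1 and 2, uniformly over deterministic symmetric $M$ with $\|M\|_{op}\le1$,*
$$
\mathbb E|HMJ|=o(p^{3/2}),\qquad \mathbb E|J^\top MHMJ|=o(p^2).
$$

*Proof.* It suffices to treat an arbitrary sequence $M=M_p$. Let $Y=HMJ/p^{3/2}$ and $q(v)=v^\top Mv$.

For $|u|=t\le\rho$, the total variation distance between $f_{\theta^*}$ and $f_{\theta^*+u}$ is at most
$$
\int_0^1\mathbb E_{\theta^*+su}|u^\top J_{\theta^*+su}|\,ds\le t\sqrt{\overline\lambda}.
$$
Apply (7) at both parameters. There is a nonrandom number $c(u)$ such that, with probability at least $1-Ct-o(1)$ under $f_{\theta^*}$,
$$
|q(J_{\theta^*+u})-q(J)-c(u)|\le p^{3/4}. \tag{8}
$$

Now take $u=t\omega/\sqrt p$, where $\omega$ is independent of $z$ and uniform on the sphere of radius $\sqrt p$. Write $\Delta=J_{\theta^*+u}-J=-Hu+e$. Then
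$$
\frac{q(J_{\theta^*+u})-q(J)}{2tp}=-\omega^\top Y+\frac{J^\top Me}{tp}+\frac{q(\Delta)}{2tp}.
$$
We have $\mathbb E|Hu|^2\le Ct^2p$, and Condition 3 controls $e$. The last two terms therefore tend to zero in probability as $p\to\infty$ and then $t\downarrow0$.

Let $Y'$ be an independent copy of $Y$. Subtracting the two versions of (8), with the same $u$, cancels $c(u)$. Since $\omega^\top(Y-Y')$ does not depend on $t$, it tends to zero in probability as $p\to\infty$. It has the law of $\omega_1|Y-Y'|$, and $\omega_1$ is asymptotically standard normal. Hence $|Y-Y'|\to0$ in probability.

For every deterministic unit vector $v$,
$$
\mathbb E|v^\top Y|\le p^{-3/2}\big(\mathbb E|Hv|^2\,\mathbb E|J|^2\big)^{1/2}=O(p^{-1/2}).
$$
Condition on $Y'\neq0$ and take $v=Y'/|Y'|$. This gives $|Y'|\le|v^\top Y|+|Y-Y'|\to0$ in probability.

Finally, $|Y|(1+|J|/\sqrt p)$ is bounded in $L^{3/2}$, by Hölder's inequality and Borell's lemma. It therefore tends to zero in $L^1$, which proves both claims. ∎

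### B.1. Proof of Theorem 3

We replace $J_iJ_i^\top$ by $\tilde J_i\tilde J_i^\top$ one index at a time, leaving $\hat H$ unchanged. At step $i$, put
$$
X_i=\frac1n\Big(\sum_{j<i}\tilde J_j\tilde J_j^\top+\sum_{j>i}J_jJ_j^\top\Big)+\alpha\hat H+L_p,
$$
$$
\Gamma=(X_i-\zeta)^{-1},\qquad \Gamma_0=(X_i-\alpha H_i/n-\zeta)^{-1}.
$$
By the rank-one resolvent formula, the trace changes by $\Phi(J_i)-\Phi(\tilde J_i)$, where
$$
\Phi(v)=\frac{v^\top\Gamma^2v/n}{1+v^\top\Gamma v/n},\qquad |\Phi(v)|\le\frac1{\operatorname{Im}\zeta}.
$$

The matrix $\Gamma_0$ is independent of $(z_i,\tilde J_i)$. Its real and imaginary parts are bounded and symmetric. The resolvent identity gives
$$
|(\Gamma-\Gamma_0)v|\le C|H_i\Gamma_0v|/n .
$$
For $v=J_i$, this is $o_{\mathbb P}(\sqrt p)$ by Lemma 3. For $v=\tilde J_i$, the same holds because $\mathbb E|H_i\Gamma_0\tilde J_i|^2=O(p^2)$. Together with (7), this shows for both choices of $v$ that
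$$
\frac{v^\top\Gamma^kv}n=\frac{\operatorname{tr}(F\Gamma_0^k)}n+o_{\mathbb P}(1),\qquad k=1,2,
$$
uniformly in $i$.

The reciprocal of the denominator of $\Phi$ equals $1-v^\top(X_i+vv^\top/n-\zeta)^{-1}v/n$, which is $O_{\mathbb P}(1)$. Since $\Phi$ is bounded, $\max_i\mathbb E|\Phi(J_i)-\Phi(\tilde J_i)|\to0$. Sum over $i$ and divide by $p$. ∎

### B.2. Proof of Corollary 2

The sum of a Wishart matrix and an independent matrix with limiting spectrum $\check\mu_H$ has limiting spectrum $\mathrm{MP}_\gamma\boxplus\check\mu_H$ [14]. Theorem 3 transfers this limit to $\hat F-\hat H$. The law $\mu_H$ has mean one, because $\mathbb E\operatorname{tr}\hat H=p$ and $\mathbb E\operatorname{tr}\hat H^2=O(p)$.

Realize the limit as the law of $\mathbf a-\mathbf b$, where $\mathbf a\sim\mathrm{MP}_\gamma$ and $\mathbf b\sim\mu_H$ are free under a trace $\mathrm t$. Let $\Pi$ be the spectral projection of $\mathbf a$ above $(1+\sqrt\gamma)^2-\varepsilon$. Freeness gives $\mathrm t(\Pi\mathbf b)=\mathrm t(\Pi)>0$. Therefore
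$$
\frac{\mathrm t\big(\Pi(\mathbf a-\mathbf b)\big)}{\mathrm t(\Pi)}\ge(1+\sqrt\gamma)^2-\varepsilon-1 .
$$
The support of the limit thus reaches $\gamma+2\sqrt\gamma$, and weak convergence gives the bound.

In the Gaussian location model, $\hat H=I$ and $\lambda_{\max}(\hat F)\to(1+\sqrt\gamma)^2$. ∎

### B.3. Proof of Theorem 4(a)

Let $G_i=(\hat H-H_i/n+\tau I)^{-1}$. The resolvent identity gives
$$
V=\frac1n\sum_iG_iJ_i-e,\qquad e=\frac1{n^2}\,G\sum_iH_iG_iJ_i .
$$
Since $H_i\succeq0$, the Cauchy–Schwarz inequality yields
$$
|e|^2\le\|G\hat HG\|_{op}\cdot\frac1{n^3}\sum_iJ_i^\top G_iH_iG_iJ_i .
$$
The first factor is at most $1/\tau$, so $\mathbb E|e|^2\to0$ by Lemma 3.

**Diagonal terms.** In $\mathbb E|n^{-1}\sum_iG_iJ_i|_F^2$, these contribute $n^{-1}\mathbb E\operatorname{tr}(FG_1FG_1)$. Replacing $G_1$ by $G$ costs at most $C\,\mathbb E\operatorname{tr}H_1/n^2=o(1)$.

**Cross terms.** It remains to show that $\mathbb EJ_1^\top G_1FG_2J_2\to0$. Let $G_0$ be the resolvent with both $H_1$ and $H_2$ removed, and put
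$$
\bar H_i=H_i^{1/2}\big(I+H_i^{1/2}G_0H_i^{1/2}/n\big)^{-1}H_i^{1/2},\qquad 0\preceq\bar H_i\preceq H_i .
$$
The Woodbury formula gives $G_1=G_0-G_0\bar H_2G_0/n$ and $G_2=G_0-G_0\bar H_1G_0/n$. Since the scores are centered,
$$
\mathbb EJ_1^\top G_1FG_2J_2=n^{-2}\,\mathbb EJ_1^\top G_0\bar H_2(G_0FG_0)\bar H_1G_0J_2 .
$$

Given $G_0$, the pairs $(J_i,\bar H_i)$, $i=1,2$, are independent and identically distributed. The conditional expectation on the right contracts two copies of the tensor $T=\mathbb E[J_1\otimes\bar H_1\mid G_0]$ through three bounded matrices. Its absolute value is therefore at most
$$
C\|T\|^2=C\,\mathbb E\big[J_1^\top J_2\operatorname{tr}(\bar H_1\bar H_2)\mid G_0\big]\le C\,\mathbb E\big[|J_1^\top J_2|\,Z\big],\qquad Z=\operatorname{tr}(H_1H_2).
$$
We have $\|Z\|_{L^1}=\|F\|^2=O(p)$ and $\|Z\|_{L^2}=O(p^2)$. Interpolation gives $\|Z\|_{L^{8/7}}=O(p^{5/4})$. Borell's lemma gives $\|J_1^\top J_2\|_{L^8}=O(\sqrt p)$. By Hölder's inequality, the cross term is $O(p^{-1/4})$. ∎

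## Appendix C. Proof for a Small Taylor Residual

Fix $0<t<\rho^2/2$ and let $K=I+tH/p$.

**Lemma 4.** *Suppose Assumptions 1 and 3 hold. Let $\Omega$ be a set of observations on which, uniformly, $K\succeq(1-o(1))I$ and $|K^{-1}J|=o(p)$. Then*
$$
\mathbb E\Big[\mathbf 1_\Omega\,(\det K)^{-1/2}\exp\Big(\frac t{2p}J^\top K^{-1}J\Big)\Big]\le1+o(1).
$$
*If $\mathbb P(\Omega)=1$, the left side tends to $1$.*

*Proof.* By Assumption 3, uniformly in $z$ and $|u|\le\rho$,
$$
\log\frac{f_{\theta^*+u}}{f_{\theta^*}}=u^\top J-\tfrac12u^\top Hu+o(1).
$$
Let $\pi=\mathcal N(0,tI/p)$. On $\Omega$, the integrand in the lemma equals $\int e^{u^\top J-u^\top Hu/2}\,d\pi(u)$. The corresponding tilted Gaussian has mean $tK^{-1}J/p$ and covariance $tK^{-1}/p$. It therefore gives mass $1-o(1)$ to $B(0,\rho)$, uniformly on $\Omega$.

The integrand is thus $(1+o(1))\int_{B(0,\rho)}(f_{\theta^*+u}/f_{\theta^*})\,d\pi(u)$. The last integral has expectation $\pi(B(0,\rho))\to1$. ∎

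### C.1. Proof of Theorem 4(b)

Apply Lemma 4 with $\Omega=\{|J|^2\le p^{3/2}\}$. Here $\mathbb P(\Omega)\to1$ and $\mathbb E[|J|^2\mathbf 1_{\Omega^c}]=o(p)$. Jensen's inequality on $\Omega$ gives
$$
\mathbb E\Big[\mathbf 1_\Omega\Big(\frac tpJ^\top K^{-1}J-\log\det K\Big)\Big]\le o(1).
$$
We have $K^{-1}\succeq I-tH/p$ and $\log\det K\ge0$. Also, $\mathbb E|J|^2=\mathbb E\operatorname{tr}H$, and $\mathbb EJ^\top HJ=o(p^2)$ by Lemma 3. Therefore
$$
\mathbb E\sum_k\big(tx_k-\log(1+tx_k)\big)\to0,
$$
where $x_k\ge0$ are the eigenvalues of $H/p$. It follows that $\mathbb E\sum_k\min(x_k,x_k^2)\to0$.

Split $H=H'+H''$ spectrally, with $H'$ carrying the eigenvalues at most $p$. Then $\mathbb E\|H'\|^2=o(p^2)$ and $\mathbb E\operatorname{tr}H''=o(p)$. Hence
$$
\mathbb E\|\hat H-F\|_1\le\Big(\frac pn\,\mathbb E\|H'\|^2\Big)^{1/2}+2\,\mathbb E\operatorname{tr}H''=o(p).
$$
By the resolvent identity, we may replace $G$ by $(F+\tau I)^{-1}$ in part (a). ∎

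### C.2. Proof of Proposition 1

Suppose $\nu_p^2$ and $\kappa_p$ are both $o(p)$. Write $K=K_0+tJJ^\top/p$, where $K_0=I-tw/p$. Then $\|K_0-I\|_{op}\to0$ uniformly in $z$, outside a null set. With $y=tJ^\top K_0^{-1}J/p$, the rank-one formulas give
$$
\det K=(1+y)\det K_0,\qquad \frac tpJ^\top K^{-1}J=\frac y{1+y}.
$$
In particular, $|K^{-1}J|^2=O(p)$ uniformly, so Lemma 4 applies with $\mathbb P(\Omega)=1$.

Define
$$
\phi(y)=(1+y)^{-1/2}e^{y/(2+2y)},\qquad v=|J|^2/p,\qquad Z_t=\det(I-tw/p)^{-1/2}.
$$
For $y>0$ we have $\phi(y)<1$ and $|y\phi'(y)/\phi(y)|\le1/2$. Since $y=(1+o(1))tv$ uniformly, Lemma 4 yields
$$
\mathbb E[Z_t\,\phi(tv)]\to1\qquad\text{for every }t\in(0,\rho^2/2). \tag{9}
$$

The function $t\mapsto\log Z_t$ is convex and vanishes at zero. For $t<t'<\rho^2/2$, this gives
$$
\big(Z_t\,\phi(tv)\big)^{t'/t}\le Z_{t'}\,\phi(tv)\le\sqrt{t'/t}\;Z_{t'}\,\phi(t'v).
$$
The variables in (9) are therefore uniformly integrable.

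Since $\mathbb E\|w\|^2\le p\nu_p^2=o(p^2)$, we have $\log Z_t=t\operatorname{tr}w/(2p)+o_{\mathbb P}(1)$. Pass to a subsequence along which $\operatorname{tr}w/(2p)$ converges in law to some $Y$ in $[-\infty,\infty]$. By (7), we may also assume that $v\to v_0>0$ in probability. Then (9) becomes
$$
\mathbb Ee^{tY}=1/\phi(tv_0),\qquad 0<t<\rho^2/2. \tag{10}
$$

By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [17, Chapter II, §5]. The right side of (10) and the function $\mathbb E[e^{tY}\mathbf 1_{Y<0}]$ are both analytic near the positive axis. Thus $\mathbb E[e^{tY}\mathbf 1_{Y\ge0}]$ is finite for all $t>0$, and (10) holds for all $t>0$.

The right side of (10) exceeds $1$, so $\mathbb P(Y>0)>0$. The left side then grows exponentially in $t$, while the right side is $O(\sqrt t)$. This is a contradiction. ∎

## References

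[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] E. Berndt, B. Hall, R. Hall, J. Hausman. Estimation and inference in nonlinear structural models. *Ann. Econ. Soc. Meas.* 3, 1974.

[3] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[4] S. G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200, 2024.

[5] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[6] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[7] A. Jüngel, D. Matthes. An algorithmic construction of entropies in higher-order nonlinear PDEs. *Nonlinearity* 19, 2006.

[8] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

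[9] F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2019.

[10] P.-L. Lions, G. Toscani. A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* 129, 1995.

[11] R. Nakada, M. Imaizumi. Asymptotic risk of overparameterized likelihood models: double descent theory for deep neural networks. arXiv:2103.00500, 2021.

[12] A. Pajor, L. Pastur. On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* 195, 2009.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, Springer, 1986.

[14] J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[15] V. Thomas, F. Pedregosa, B. van Merriënboer, P.-A. Manzagol, Y. Bengio, N. Le Roux. On the interplay between noise and curvature and its effect on optimization and generalization. *AISTATS*, 2020.

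[16] H. White. Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1982.

[17] D. V. Widder. *The Laplace Transform.* Princeton University Press, 1941.
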